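# Hexagonal Sampling Based Aliasing Bounds for Band-Limited Filter Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier parametrization F-Conv of Xie, Zhao, Xu and Meng represents every unrotated discrete filter exactly, but it still aliases when the filter is rotated. We ask how much of this aliasing another basis could remove. We consider large filters, basis functions essentially limited to $\sqrt3/2$ cycles per pixel, and $t$ equally spaced orientations with $3\mid t$, or all angles. In this setting, every filter space with zero representation error overlaps its four nearest spectral replicas by at least $\kappa=(4-2\sqrt3)/3=0.1786\ldots$ per parameter, where overlap is the sum of the cosines of the principal angles. The constant is sharp, and a frequency window bounded by a hypotrochoid attains it. With one parameter per pixel, F-Conv attains it for $t=3,6,12$ and is within $0.93\%$ of it in the remaining cases. For mean-square aliasing, $\kappa$ is the optimum among Fourier windows, and $\kappa/\sqrt3$ is a lower bound for arbitrary bases. The proof samples the filters on a hexagonal grid, which has the same Nyquist radius as the pixel grid but fewer points.

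## 1 Introduction

Local image structures occur in many orientations, and rotation equivariant CNNs exploit this by applying rotated copies of each filter. A quarter turn only permutes pixels. For other angles, the usual tool is filter parametrization: the filter is expanded in continuous basis functions, which are rotated and then sampled.

A parametrization has two competing goals. It should represent all discrete filters, and its basis functions should stay distinguishable after rotation and sampling. Harmonic bases [3], [4] favor the second goal through strong band limiting. F-Conv [1] achieves the first exactly, by using the discrete Fourier basis with frequencies folded into the Nyquist square. This reduces aliasing without removing it. The authors of [1] suggest looking for further accurate parametrizations, and mention the Hartley and cosine transforms.

This study determines how much such a search can gain. Our contributions are as follows.

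1) We prove lower bounds on the alias overlap and the mean-square aliasing of any filter space essentially limited to $\sqrt3/2$ cycles per pixel. They hold when $3\mid t$, and on average over all angles. The basis is otherwise arbitrary and may be learned.

2) We show that the overlap bound is sharp for large filters with one parameter per pixel. F-Conv attains it at $t=12$, the group used for the best classification result in [1], and a hypotrochoid window attains it for all the groups covered. In mean square, F-Conv is optimal at $t=12$ among Fourier windows within the band limit, and we construct a non-Fourier space that does strictly better.

3) We prove a mean-square bound for the sampling matrices on the centered pixel grid. It concerns large filters, averages over all angles, and assumes a nearly orthonormal basis with essentially the maximum frequency of F-Conv.

Section 2 reviews earlier work and Section 3 defines the measures of aliasing. Section 4 states the results, Section 5 compares the constants, and Section 6 concludes. All proofs are in the appendix.

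## 2 Related Work and Prior Knowledge

### 2.1 Equivariant CNNs

G-CNN [2] is exactly equivariant to the symmetries of the grid. Finer rotation groups have been handled with harmonics [3], [4], differential operators [5], Fourier series [1] and bicubic bases [7]. Upper bounds on the equivariance error were proved for single layers in [1], [5], and for whole networks in [6]–[8]. These bounds do not say how far a basis is from the best one. We know of no earlier sharp lower bound on rotation aliasing over all bases with a given band limit.

### 2.2 Prior Knowledge about Sampling and Tiling

We use several classical ideas. Hexagonal sampling of a disc-shaped spectrum needs only $\sqrt3/2$ times as many samples as square sampling [9]. Comparing a number of samples with the dimension of a concentrated function space is due to Landau [10], and Lemma 1 below is a routine statement of his type. Poisson summation with positivity is used as in [11].

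A frequency window that is complete and alias-free at every angle would tile the plane with every rotation of $\mathbb Z^2$. Croft [12] and Beck [13] proved that no bounded measurable set does so. In dimensions three and higher, Kolountzakis and Papadimitrakis [14] treated this tiling problem by comparison with a second lattice whose vector lengths all occur in the first. This is the closest precedent for our argument. Here the band limit makes it enough to match the shortest vectors, and we obtain an exact constant for general function spaces.

Finally, an equilateral triangle can turn with all its vertices on the boundary of our extremal window. Curves with this property are classical in kinematics, for example in the Reuleaux drill and the Wankel engine.

## 3 Aliasing Framework

### 3.1 Notations and Concepts

The mesh size is $1$, and frequencies are in cycles per pixel. Put
$$e(s)=e^{2\pi is},\qquad \hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx,\qquad c=\frac{\sqrt3}2,\qquad \kappa=\frac43(1-c).$$
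We write $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. Limits are taken as the odd filter size $p$ tends to infinity.

| Concept | Notation |
|---|---|
| Open disc of radius $r$ about $0$ | $B_r$ |
| Filter support | $K=B_{p/2}$ |
| Pixels under the mask, and their number | $X=\mathbb Z^2\cap K$, $\ N\sim\lvert K\rvert$ |
| Nyquist square | $Q=[-1/2,1/2]^2$ |
| Rotation matrix, rotated grid | $U_\theta$, $\ \Lambda_\theta=U_\theta^{-1}\mathbb Z^2$ |
| Unit vectors of the grids $\Lambda_{2\pi k/t}$, $k\in\mathbb Z$ | $\mathcal U_t$ |
| Unit circle | $\mathcal U_\infty$ |

A *parametrization* is an $n$-dimensional space $V$ of real functions in $L^2(\mathbb R^2)$. Its parameter density is $\rho=n/|K|$. It has *zero representation error* if its elements are continuous, vanish outside $K$, and restrict to all real arrays on $X$. This forces $n\ge N$.

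### 3.2 Measures of Aliasing

**Alias matrices.** Let $\psi=(\psi_1,\dots,\psi_n)^T$ be an orthonormal basis of $V$. This is the continuous counterpart of the basis normalization in [1]. Define
$$T_v=\int\psi(x)\psi(x)^Te(-v\cdot x)\,dx .$$
On the rotated grid with offset $s$, the Gram matrix of the sampled basis has the Fourier series
$$\sum_{x\in\Lambda_\theta+s}\psi(x)\psi(x)^T\ \sim\ I+\sum_{v\in\Lambda_\theta\setminus\{0\}}T_v\,e(v\cdot s).\tag{1}$$
The matrices $T_v$ are therefore the aliasing terms. The singular values of $T_v$ are the cosines of the principal angles between $V$ and its spectral replica $e(v\cdot x)V$.

We define the *alias overlap* and the *mean-square aliasing* by
$$\mathcal O_t=\frac4n\operatorname*{avg}_{v\in\mathcal U_t}\|T_v\|_*,\qquad 
\mathcal E_t=\frac4n\operatorname*{avg}_{v\in\mathcal U_t}\|T_v\|_F^2 .$$
Both depend only on $V$, and both count the four nearest replicas on each grid. Farther replicas could only increase them, and vanish for spectra within $1/\sqrt2$ of the origin. By Bessel's inequality, the mean squared Frobenius distance of (1) from $I$, over orientations and offsets, is at least $n\mathcal E_t$.

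**Band limit and windows.** We call $V$ *$\varepsilon$-concentrated on $K\times W$* if
$$\sum_j\int_{K^c}\psi_j^2\le\varepsilon n,\qquad \sum_j\int_{W^c}|\hat\psi_j|^2\le\varepsilon n .$$
A family of parametrizations, indexed by $p$, is *admissible* if it is $o(1)$-concentrated on $K\times B_c$. For comparison, the frequencies of F-Conv are below $1/\sqrt2<c$.

A family has the *Fourier window* $W$, a bounded measurable set, if it is $o(1)$-concentrated on $K\times W$ and $\rho\to|W|>0$.

**F-Conv.** Fix a radial $C^3$ mask $0\le\Omega\le1$ that is positive exactly on $K$ and equals $1$ on $B_{p/2-1}$. Its derivatives up to order three are assumed bounded independently of $p$. Put
$$d_p(x)=p^{-2}\sum_{\xi\in Q\cap p^{-1}\mathbb Z^2}e(\xi\cdot x),\qquad g_y(x)=\Omega(x)\,d_p(x-y)\quad(y\in X).$$
The $g_y$ span the filters of [1] whose coefficients are the discrete Fourier transform of an array on $X$. We call this span the *F-Conv space*. It has one parameter per pixel. Keeping instead the $N$ leading principal components of all $p^2$ masked waves gives the same limits, by the following lemma.

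**Lemma 1.**

*(a) The F-Conv space has zero representation error and window $Q$.*

*(b) Let $W=-W$ be bounded, with positive area and boundary of area zero, and let $n\sim|W||K|$. The $n$ leading $L^2$ principal components of the waves $\Omega(x)e(\xi\cdot x)$, $\xi\in W\cap p^{-1}\mathbb Z^2$, span a family with window $W$.*

*(c) For every family with window $W$, and every $t$,*
$$\lim\mathcal O_t=\lim\mathcal E_t=a_t(W):=\frac4{|W|}\operatorname*{avg}_{v\in\mathcal U_t}|W\cap(W+v)| .$$

For Fourier windows, then, the two measures agree and count colliding frequencies.

## 4 Lower Bounds and Extremal Parametrizations

### 4.1 Bounds for Arbitrary Bases

**Theorem 1.** *Let $3\mid t$ or $t=\infty$. If $V$ is $\varepsilon$-concentrated on $K\times B_c$, with $0\le\varepsilon\le1$, then*
$$\mathcal O_t\ge\frac43\Big(1-\frac c\rho\Big)-15\sqrt\varepsilon,\qquad
\mathcal E_t\ge\frac23\Big(\frac{(1-10\varepsilon)\rho}{c}-1\Big)-16\sqrt\varepsilon .$$

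The reason is a dimension count. A hexagonal grid with the same Nyquist radius has only $c|K|$ points in $K$ on average, so it loses at least $n-c|K|$ dimensions of $V$. The band limit leaves only six unit frequency shifts to account for this loss. When $3\mid t$, the same shifts are alias frequencies of the rotated square grids.

Theorem 1 and Lemma 1(c) immediately give the following.

**Corollary 1.** *Let $3\mid t$ or $t=\infty$. Every admissible family with $n\ge N$, and in particular every one with zero representation error, satisfies*
$$\liminf\mathcal O_t\ge\kappa,\qquad\liminf\mathcal E_t\ge\kappa/\sqrt3 .$$
*If the family also has a Fourier window, then $\lim\mathcal E_t\ge\kappa$.*

### 4.2 Sharpness

**Theorem 2.** *For finite $t$, put $\ell=\operatorname{lcm}(4,t)/4$. The F-Conv space satisfies*
$$\lim\mathcal O_t=\lim\mathcal E_t=4-\frac4\ell\cot\frac\pi{4\ell}+\frac2\ell\cot\frac\pi{2\ell}.$$
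*This equals $\kappa$ for $t=3,6,12$. It never exceeds the value for $t=\infty$, which is $4-12/\pi<1.0093\,\kappa$.*

The remaining gap in overlap can be closed. Identify $\mathbb R^2$ with $\mathbb C$, and let $W_\alpha$ be the open region enclosed by the hypotrochoid
$$z(\tau)=\frac1{\sqrt3}\big(e^{i\tau}-\alpha e^{-3i\tau}\big).$$

**Theorem 3.** *Let $3\mid t$ or $t=\infty$, and let $0\le\alpha<1-c$. Then $W_\alpha\subset B_{1/\sqrt2}$ and*
$$|W_\alpha|=\frac\pi3(1-3\alpha^2),\qquad a_t(W_\alpha)=\frac43\Big(1-\frac c{|W_\alpha|}\Big).$$
*For $\alpha=\sqrt{1/3-1/\pi}$ the area is $1$, and there is a family with this window, $n=N$ and zero representation error. Hence $\kappa$ is exactly the least limiting overlap of admissible families with zero representation error.*

The extremal window is a rounded square. Zero representation error is obtained by a small perturbation of the basis, and we do not claim that the resulting representation is well conditioned.

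For mean-square aliasing, the window assumption in Corollary 1 cannot be dropped.

**Proposition 1.** *There is an admissible family with $n=N$ and $\lim\mathcal E_{12}<\kappa$.*

### 4.3 Bounds on the Centered Grid

A network samples its filters with offset $s=0$, through the matrices
$$D_\theta=\big(\psi_j(U_\theta^{-1}x)\big)_{x\in X,\ 1\le j\le n}.$$
Suppose that a filter and an image patch have independent standard Gaussian coefficients $a,b$ in an orthonormal basis, and are rotated together. Their continuous inner product stays equal to $a^Tb$, while the discrete one is $a^TD_\theta^TD_\theta b$. The relative mean-square error is $\|D_\theta^TD_\theta-I\|_F^2/n$.

At a fixed offset the terms of (1) might cancel. The next theorem shows that the mean-square bound nevertheless survives when all angles are averaged.

**Theorem 4.** *Let $\psi_1,\dots,\psi_n$ be real $C^2$ functions vanishing outside $K$, with $n\sim|K|$. Suppose that $\sum_j\|\psi_j-f_j\|_{H^2}^2=o(n)$ for a real $L^2$-orthonormal system $(f_j)$ with spectra in $\{|\xi|\le1/\sqrt2\}$. Then*
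$$\liminf\ \frac1{2\pi n}\int_0^{2\pi}\|D_\theta^TD_\theta-I\|_F^2\,d\theta\ \ge\ \frac\kappa{\sqrt3}.$$
*The F-Conv basis $(g_y)$ satisfies these hypotheses, and its limit is $4-12/\pi$.*

## 5 Comparison of the Constants

The table lists the limits for admissible families with one parameter per pixel.

| $t$ | Bound on $\mathcal E_t$, any basis | Bound on $\mathcal O_t$, any basis | Hypotrochoid | F-Conv |
|---|---|---|---|---|
| 3, 6, 12 | 0.10313 | 0.17863 | 0.17863 | 0.17863 |
| 24 | 0.10313 | 0.17863 | 0.17863 | 0.18018 |
| $\infty$ | 0.10313 | 0.17863 | 0.17863 | 0.18028 |

In the setting of Theorem 4, the root-mean-square error of F-Conv is about $42.5\%$, and no basis can bring it below $32.1\%$.

Some condition on $t$ is necessary: at $t=8$, Theorem 2 gives $3-2\sqrt2<\kappa$ for F-Conv itself. The optimality statements also concern large filters. Theorem 1 holds at every size, but its error terms need not be small for $5\times5$ filters.

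## 6 Conclusion

For large filters limited to $\sqrt3/2$ cycles per pixel, with $3\mid t$ or all angles, zero representation error forces an alias overlap of $(4-2\sqrt3)/3$, and this value is attained. No change of basis within this class can lower the overlap of F-Conv by as much as one percent.

Two questions remain open here. One is the exact mean-square constant for general bases, which lies between $\kappa/\sqrt3$ and $\kappa$. The other is the optimum for groups such as $t=8$ and $t=16$, whose unit alias frequencies contain no regular hexagon.

## Appendix: Proofs

Let $\chi$ be multiplication by $1_K$, let $M_v$ be multiplication by $e(v\cdot x)$, and let $\Pi_W$ be the Fourier multiplier $1_W$. Let $P$ be the orthogonal projection onto the complex span of $V$, and put $P_v=M_vPM_{-v}$. We use
$$M_v\Pi_WM_{-v}=\Pi_{W+v},\qquad\|\chi\Pi_W\|_F^2=|K||W|.$$
We write $Y\approx Y'$ if $\|Y-Y'\|_F=o(\sqrt n)$.

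### A. Proof of Theorem 1

**Band limiting.** Put $f_j=\Pi_{B_c}\psi_j$ and $f=(f_1,\dots,f_n)^T$, and define $\tilde T_v$ as $T_v$ with $f$ in place of $\psi$. Concentration gives
$$0\le\tilde T_0\le I,\qquad \operatorname{tr}(I-\tilde T_0)\le\varepsilon n,\qquad\int_{K^c}|f|^2\le4\varepsilon n.\tag{2}$$
Let $\Psi,\Phi:\mathbb C^n\to L^2$ have columns $\psi_j$ and $f_j$. Then
$$T_v-\tilde T_v=(\Psi-\Phi)^*M_{-v}\Psi+\Phi^*M_{-v}(\Psi-\Phi).$$
Since $\|YY'\|_*\le\|Y\|_F\|Y'\|_F$, and $T_v,\tilde T_v$ are contractions,
$$\|T_v-\tilde T_v\|_*\le2\sqrt\varepsilon\,n,\qquad \big|\|T_v\|_F^2-\|\tilde T_v\|_F^2\big|\le4\sqrt\varepsilon\,n.\tag{3}$$
Also $\tilde T_v=0$ for $|v|\ge2c=\sqrt3$.

**Hexagonal sampling.** Let $\mathcal H$ be the six vertices of a regular hexagon on the unit circle. They generate a lattice of covolume $c$ whose other nonzero vectors have length at least $\sqrt3$. Let $\Gamma$ be its dual lattice. For integrable $F$, the average of $\sum_{x\in\Gamma+s}F(x)$ over $s\in\mathbb R^2/\Gamma$ is $c\int F$. Comparing Fourier coefficients gives, for almost every $s$,
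$$G(s):=\frac1c\sum_{x\in\Gamma+s}f(x)f(x)^T=\tilde T_0+H(s),\qquad H(s)=\sum_{v\in\mathcal H}\tilde T_v\,e(v\cdot s).\tag{4}$$

**Overlap.** Let $\nu(s)$ be the number of points of $(\Gamma+s)\cap K$. Let $Z$ be the orthogonal projection of $\mathbb R^n$ onto the vectors orthogonal to $f(x)$ at all these points. Then
$$\operatorname{tr}(Z\tilde T_0)\ge n-\nu(s)-\varepsilon n,\qquad \operatorname{tr}(ZG(s))\le\frac1c\sum_{x\in(\Gamma+s)\setminus K}|f(x)|^2 .$$
The matrix $I-2Z$ is orthogonal, so
$$\sum_{v\in\mathcal H}\|\tilde T_v\|_*\ge\operatorname{tr}\big((I-2Z)H(s)\big)
\ge\operatorname{tr}H(s)+2\big(n-\nu(s)-\varepsilon n\big)-\frac2c\sum_{x\in(\Gamma+s)\setminus K}|f(x)|^2 .$$
Average over $s$. The mean of $H$ is $0$ and the mean of $\nu$ is $c|K|$. By (2), the right side averages to at least $2(n-c|K|)-10\varepsilon n$. By (3),
$$\sum_{v\in\mathcal H}\|T_v\|_*\ge2(n-c|K|)-22\sqrt\varepsilon\,n.\tag{5}$$

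**Mean square.** We have
$$\|G(s)\|_F^2=c^{-2}\sum_{x,y\in\Gamma+s}(f(x)\cdot f(y))^2\ge c^{-2}\sum_{x\in\Gamma+s}|f(x)|^4 .$$
By (2), $\int_K|f|^2\ge(1-5\varepsilon)n$. Parseval's identity in (4) and the Cauchy–Schwarz inequality now give
$$n+\sum_{v\in\mathcal H}\|\tilde T_v\|_F^2\ge\frac1c\int|f|^4\ge\frac1{c|K|}\Big(\int_K|f|^2\Big)^2\ge\frac{(1-10\varepsilon)\rho}c\,n.\tag{6}$$
Replacing $\tilde T_v$ by $T_v$ costs at most $24\sqrt\varepsilon\,n$, by (3).

If $3\mid t$ or $t=\infty$, then $\mathcal U_t$ is invariant under rotation by $\pi/3$. Average (5) and (6) over the hexagons in $\mathcal U_t$ and multiply by $4/(6n)$. This gives both claims. ∎

### B. Proof of Lemma 1

**(a)** For $x,y\in X$ we have $g_y(x)=\Omega(y)\delta_{xy}$. Hence $n=N$ and the representation error is zero.

Let $\hat S=1_Q$ and $S_y=S(\cdot-y)$. The $S_y$ are orthonormal in $L^2(\mathbb R^2)$. The functions $d_p(\cdot-y)$ are orthonormal on $[-p/2,p/2]^2$, so $\|g_y\|\le1$. As Riemann sums, $d_p\to S$ locally uniformly.

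Fix $L$. If $|y|\le p/2-1-L$, then
$$\|g_y-S_y\|\le\|d_p-S\|_{L^2(B_L)}+\big(1-\|d_p\|_{L^2(B_L)}^2\big)^{1/2}+\|S\|_{L^2(B_L^c)},$$
and the right side tends to $2\|S\|_{L^2(B_L^c)}$. There are only $O_L(p)$ other pixels. Letting $L\to\infty$ gives
$$\sum_{y\in X}\|g_y-S_y\|^2=o(N).\tag{7}$$
Thus $\operatorname{tr}(P\Pi_Q)\ge\sum_y\|PS_y\|^2\ge N-o(N)$, which is the required concentration.

**(b)** Let $A=\sum_\xi\phi_\xi\phi_\xi^*$, where $\phi_\xi=p^{-1}\Omega(x)e(\xi\cdot x)$. Its kernel is real because $W=-W$, and $P$ projects onto $n$ leading real eigenvectors. Bessel's inequality on $[-p/2,p/2]^2$ gives $0\le A\le I$. Counting frequencies gives $\operatorname{tr}A=n+o(n)$.

Since $\|\nabla\Omega\|^2=O(p)$, we have $\int_{|\eta|>p^{-1/4}}|\hat\Omega|^2=o(p^2)$. All but $o(p^2)$ of the frequencies are farther than $p^{-1/4}$ from $\partial W$. Hence $\operatorname{tr}(A\Pi_W)=n+o(n)$.

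Since $A=A\chi$, this trace is at most $\|A\|_F\|\chi\Pi_W\|_F$. So $\operatorname{tr}A^2\ge n-o(n)$ and $\operatorname{tr}(A-A^2)=o(n)$. It follows that $A$ is within $o(n)$, in trace norm, of its spectral projection for $(1/2,1]$. That projection therefore has rank $n+o(n)$, and so $\|A-P\|_*=o(n)$. This gives $\operatorname{tr}(P\Pi_W)=n+o(n)$.

**(c)** Concentration and $\rho\to|W|$ give
$$\|P-\chi\Pi_W\|_F^2=n+|K||W|-2\operatorname{Re}\sum_j\langle\Pi_W\psi_j,\chi\psi_j\rangle=o(n).$$
Conjugating and taking adjoints, we obtain $P_v\approx\chi\Pi_{W+v}\approx\Pi_{W+v}\chi$, uniformly in $v$. Hence, uniformly in $v$ and $w$,
$$\operatorname{tr}(T_vT_w^*)=\operatorname{tr}(PP_{-v}M_{w-v})=|W\cap(W+v)|\int_Ke((w-v)\cdot x)\,dx+o(n).\tag{8}$$
Taking $w=v$ gives the limit of $\mathcal E_t$.

Moreover, $PP_{-v}\approx\chi\Pi_{W\cap(W-v)}\chi\approx P_{-v}P$. The singular values $\sigma_j\in[0,1]$ of $T_v$ therefore satisfy
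$$2\sum_j\sigma_j^2(1-\sigma_j^2)=\|PP_{-v}-P_{-v}P\|_F^2=o(n).$$
By Cauchy–Schwarz, $\sum_j\sigma_j(1-\sigma_j)=o(n)$. Thus $\mathcal O_t-\mathcal E_t\to0$. ∎

### C. Proof of Theorem 2

By Lemma 1, both limits equal $a_t(Q)$. For $v=(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$,
$$4|Q\cap(Q+v)|=4-4(\cos\theta+\sin\theta)+2\sin2\theta .$$
Its mean over $[0,\pi/2]$ is $4-12/\pi$.

For finite $t$, average over $\theta=k\pi/(2\ell)$, $0\le k<\ell$. The sums of $\cos\theta+\sin\theta$ and of $\sin2\theta$ are $\cot\frac\pi{4\ell}$ and $\cot\frac\pi{2\ell}$. This proves the formula. At $\ell=3$ it gives $4-\frac43(2+\sqrt3)+\frac23\sqrt3=\kappa$.

Finally, $x\cot x=1-\sum_{k\ge1}b_kx^{2k}$ for $|x|<\pi$, with all $b_k>0$. With $x=\pi/(4\ell)$, the formula becomes
$$4-\frac{12}\pi+\frac4\pi\sum_{k\ge1}b_k(4-4^k)x^{2k}\le4-\frac{12}\pi.\qquad∎$$

### D. Proof of Theorem 3

**Unit chords.** Every ordered pair of distinct parameters has the form $(\mu+\delta,\mu-\delta)$, with a unique $\mu$ modulo $2\pi$ and $0<\delta<\pi$. Put $\lambda=3-4\sin^2\delta\in[-1,3)$. Then
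$$z(\mu+\delta)-z(\mu-\delta)=\frac{2i}{\sqrt3}\,e^{i\mu}\sin\delta\,\big(1+\alpha\lambda e^{-4i\mu}\big).\tag{9}$$
This never vanishes, so the curve is simple. It is centrally symmetric, and $|z|\le(1+\alpha)/\sqrt3<1/\sqrt2$. Also
$$\operatorname{Im}(\bar zz')=\tfrac13(1-3\alpha^2+2\alpha\cos4\tau),\tag{10}$$
which gives positive orientation and the stated area.

The squared length of (9) is $(1-\lambda/3)|1+\alpha\lambda e^{-4i\mu}|^2$.

- If $\lambda>0$, it is at most $e^{(2\alpha-1/3)\lambda}<1$, because $\alpha<1/6$.
- If $\lambda=-x<0$, it is at least $(1+x/3)(1-\alpha x)^2$. The logarithm of this expression is concave, vanishes at $0$, and is positive at $1$ because $\alpha<1-c$. So the length exceeds $1$.

Unit chords thus occur exactly at $\delta=\pi/3$ and $\delta=2\pi/3$, where (9) equals $ie^{i\mu}$. Consequently, for $v=e^{i\phi}$, the curves $\partial W_\alpha$ and $\partial W_\alpha+v$ meet exactly at the two points $z(\phi\pm\pi/6)$.

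**Overlap area.** Fix $\tau\not\equiv\phi\pm\pi/6$. As $\alpha$ decreases to $0$, the point $z(\tau)$ never meets $\partial W_\alpha+v$. The winding number of that curve about the point is therefore constant. At $\alpha=0$ the region is $B_{1/\sqrt3}$, and the point is inside exactly when $|\tau-\phi|<\pi/6$ modulo $2\pi$.

Let $\gamma$ be the arc with these parameters. The reflection $\xi\mapsto v-\xi$ exchanges $W_\alpha$ and $W_\alpha+v$, so their intersection is bounded by $\gamma$ and $v-\gamma$. Green's formula, (10), and (9) with $\delta=\pi/6$ give
$$|W_\alpha\cap(W_\alpha+v)|=\operatorname{Im}\int_\gamma\overline{(z-v/2)}\,dz=\frac{|W_\alpha|}3-\frac{1+\alpha\cos4\phi}{2\sqrt3}.$$
The average of $\cos4\phi$ over $\mathcal U_t$ is zero, which proves the formula for $a_t(W_\alpha)$.

**Zero representation error.** The value $\alpha=\sqrt{1/3-1/\pi}=0.1225\ldots$ is below $1-c=0.1339\ldots$ and gives area $1$. Apply Lemma 1(b) with $n=N$, and index an orthonormal basis as $(\psi_y)_{y\in X}$.

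The determinant of $(\psi_y(x)+\eta g_y(x))_{x,y\in X}$ is a polynomial in $\eta$ with leading coefficient $\prod_y\Omega(y)\ne0$. For each $p$, choose a non-root $\eta$ so small that replacing each $\psi_y$ by $\psi_y+\eta g_y$ changes $P$ by at most $1$ in trace norm. The new family has the same window and zero representation error. Lemma 1(c) and Corollary 1 finish the proof. ∎

### E. Proof of Proposition 1

Put $u=(0.1,-0.15)$ and
$$\xi_1=(0.45,0.45),\qquad\xi_2=\xi_1-(\tfrac12,c),\qquad\xi_3=\xi_1+u,\qquad\xi_4=\xi_2+u .$$
The first two points are interior to $Q$, and the last two lie in $B_{1/\sqrt2}\setminus Q$. Call two points adjacent if their difference is in $\mathcal U_{12}$. Checking the twelve vectors gives all neighbors in $Q\cup\{\pm\xi_3,\pm\xi_4\}$:

| Point | Neighbors |
|---|---|
| $\xi_1$ | $\xi_2,\ (0.45-c,-0.05)$ |
| $\xi_2$ | $\xi_1$ |
| $\xi_3$ | $\xi_4,\ (-0.45,0.3),\ (0.55-c,-0.2)$ |
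| $\xi_4$ | $\xi_3,\ (-0.45,0.3),\ (0.05,1.3-c)$ |

The neighbors given by coordinates differ from all $\pm\xi_j$, and no point adjacent to a $\xi_j$ lies on $\partial Q$. Fix $r>0$ so small that the discs $\pm E_j$, where $E_j=\xi_j+B_r$, are disjoint and have the same incidences.

Define a unitary operator $R$ on the Fourier side. It rotates the pair $(\hat f(\xi),\hat f(\xi+u))$ by the angle $\arcsin8^{-1/2}$ for $\xi\in E_1$, and by the opposite angle for $\xi\in E_2$. It acts in the same way on $(\hat f(-\xi),\hat f(-\xi-u))$, and as the identity elsewhere. Thus $R$ preserves real functions. Apply $R$ to the F-Conv space, and put $P'=RPR^*$ and $\Pi'=R\Pi_QR^*$.

The operator $R-I$ is a finite combination of operators $M_q\Pi_E$ with $E$ a disc. By dominated convergence,
$$\|\chi\Pi_E-\Pi_E\chi\|_F^2=\int|\hat1_E(x)|^2\,|K\triangle(K+x)|\,dx=o(n).$$
Hence $P'\approx\chi\Pi'\approx\Pi'\chi$, and the new family is admissible.

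Write $\Pi'=\sum_{q\in\{0,\pm u\}}M_q\mathcal M_q$, where $\mathcal M_q$ is the Fourier multiplier with symbol $m_q$. These symbols are as follows.

- $m_0$ is $7/8$ on $\pm E_1,\pm E_2$, is $1/8$ on $\pm E_3,\pm E_4$, and equals $1_Q$ elsewhere.
- $m_u$ is $\sqrt7/8$ on $E_1,-E_3$, is $-\sqrt7/8$ on $E_2,-E_4$, and vanishes elsewhere.
- $m_{-u}(\xi)=m_u(-\xi)$.

Expand $\|T_v\|_F^2=\langle\chi\Pi',\chi M_v\Pi'M_{-v}\rangle+o(n)$. Terms with $q\ne q'$ carry the factor $\int_Ke((q-q')\cdot x)\,dx=o(n)$. Therefore
$$\lim\mathcal E_{12}=\frac13\sum_{v\in\mathcal U_{12}}\sum_q\int m_q(\xi)m_q(\xi-v)\,d\xi .$$
For F-Conv, the unordered adjacent pairs in the table have total weight $2$. Their new weight is
$$\frac{49}{64}+\frac1{64}+\frac78+\frac48-2\cdot\frac7{64}=2-\frac1{16}.$$
Counting both orders and the mirror images gives $\lim\mathcal E_{12}=\kappa-\pi r^2/12$. ∎

### F. Proof of Theorem 4

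**Reduction to $(f_j)$.** Let $\tilde D_\theta$ contain the samples of the $f_j$ on all of $\Lambda_\theta$, and extend $D_\theta$ by zero rows. In this proof $T_v$ is formed from $(f_j)$. Sobolev's inequality on unit cells gives, uniformly in $\theta$,
$$\sum_{x\in\Lambda_\theta}\ \sup_{|s|\le1}|\phi(x+s)|^2\le C\|\phi\|_{H^2}^2 .\tag{11}$$
Thus $D_\theta\approx\tilde D_\theta$ uniformly. For $(f_j)$, the left side of (1) is continuous in $s$ by (11), and $T_v=0$ for $|v|\ge\sqrt2$. For a unit vector $v\in\Lambda_\theta$ we therefore have
$$\tilde D_\theta^T\tilde D_\theta-I=\sum_{b=0}^3T_{i^bv},\qquad\|\tilde D_\theta\|\le\sqrt5 .\tag{12}$$

Mirsky's inequality [15] states that the ordered singular values satisfy $\sum_j(\sigma_j-\tilde\sigma_j)^2\le\|D_\theta-\tilde D_\theta\|_F^2$. The function $(\sigma^2-1)^2$ is Lipschitz on $[0,\sqrt5]$ and increasing beyond it. Hence
$$\|D_\theta^TD_\theta-I\|_F^2\ge\|\tilde D_\theta^T\tilde D_\theta-I\|_F^2-o(n).$$

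**Angular average.** Put
$$k(x,y)=\sum_jf_j(x)f_j(y),\qquad F_b(z)=\frac1n\int k(z+i^by,y)^2\,dy,\qquad J(z)=\operatorname*{avg}_{|v|=1}e(v\cdot z).$$
Each $F_b$ is continuous and nonnegative, has integral $1$, and has spectrum in $\{|\xi|\le\sqrt2\}$. The Bessel function $J$ tends to $0$ at infinity. Expanding (12) gives
$$\frac1n\operatorname*{avg}_\theta\|\tilde D_\theta^T\tilde D_\theta-I\|_F^2=4\sum_{b=0}^3\int F_bJ .\tag{13}$$

Let $F\ge0$ be continuous and integrable, with $\hat F(\xi)=0$ for $|\xi|\ge\sqrt3$. Periodizing as in (4) gives
$$F(s)/c\le\hat F(0)+\sum_{v\in\mathcal H}\hat F(v)e(v\cdot s)$$
almost everywhere, and hence at $s=0$ by continuity. Averaging over all hexagons yields
$$\int FJ\ge\frac16\Big(\frac{F(0)}c-\int F\Big).\tag{14}$$

**Localization.** Take a Schwartz function $0\le w_0\le1=w_0(0)$ with spectrum in $B_1$, and put $w(z)=w_0(z/\sqrt p)$. Then $\sup|(1-w)J|\to0$, and (14) applies to $F_bw$ for large $p$. Thus
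$$\sum_b\int F_bJ\ge\frac16\Big(\frac{F_0(0)}c-\frac1n\iint k(x,y)^2\sum_bw(x-i^by)\,dx\,dy\Big)-o(1).$$

If $|y|\ge p^{3/4}$, any $x$ is within $p^{3/4}/2$ of at most one of the four points $i^by$. So $\sum_bw(x-i^by)\le1+o(1)$ there. The band limit gives $\int k(x,y)^2dx=k(y,y)\le\pi/2$, so the remaining $y$ contribute $O(p^{3/2})=o(n)$. The double integral is therefore at most $n+o(n)$.

Also $\int_Kk(y,y)\,dy=n-o(n)$, so Cauchy–Schwarz gives $F_0(0)\ge1-o(1)$. Hence (13) is at least $\frac23(1/c-1)-o(1)=\kappa/\sqrt3-o(1)$.

**F-Conv.** Take $f_y=S_y$. Parseval's identity on $[-p/2,p/2]^2$ and the bounds on $\Omega$ give $\|\sum_ya_yg_y\|_{H^3}\le C|a|$. Together with (7) and $\|\phi\|_{H^2}\le C\|\phi\|_{L^2}^{1/3}\|\phi\|_{H^3}^{2/3}$, this verifies the hypothesis.

By (11), the same estimate bounds $\|D_\theta\|$, so $D_\theta^TD_\theta\approx\tilde D_\theta^T\tilde D_\theta$ uniformly. The span of the $S_y$ has window $Q$ by (7). By (8), the cross terms in the squared norm of (12) are $o(n)$, uniformly in $\theta$. The diagonal terms give $a_\infty(Q)=4-12/\pi$. ∎
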